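\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\calf}{\mathcal F}
\newcommand{\call}{\mathcal L}
\newcommand{\bone}{\mathbf 1}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\stab}{\xrightarrow{\mathcal L-s}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Central Limit Theorem for Option-Based Volatility of Volatility and Leverage Effect Estimators}
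\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short and self-contained proof of the feasible central limit theorems of \cite{CT24} for volatility of volatility and the leverage effect. The original proof rests on a higher-order expansion of the increments of a conditional characteristic function. We use one estimate in its place: the bias of option-implied spot variance has negligible quadratic variation. The theorems need repair as printed. We show by example that local bounds on the coefficients do not suffice, and that the condition on the jump intensity is too weak for five or more hidden layers. The repaired statement is proved for all four estimators, any number of layers and any balance between signal and noise, under weaker rate conditions than the original ones.
\end{abstract}

\noindent{\em JEL Classification:} C14, C58, G13.

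\medskip
\noindent{\em Keywords:} Coupling; leverage effect; options; stable convergence; volatility of volatility.

\section{Introduction}

How strongly volatility fluctuates, and how it moves with the price, is hard to learn from returns. Even without noise, the estimators of \cite{WM14}, \cite{V15} and \cite{AFLWY17} converge only at the fourth root of the sample size, and \cite{L26} shows that very active jumps can lower the attainable rate further. Short-dated options reveal spot variance much more precisely \citep{T19,TZ23}. \cite{CT24}, henceforth CT, use the increments of such variance estimates to obtain estimators that can converge at the square-root rate. Their main results, Theorems 4.1 and 4.2, are feasible central limit theorems (CLTs).

The difficulty is that the bias of a spot variance estimate can be far larger than the increment one wants to measure. CT handle it through a companion paper \citep{CT23}, which expands the conditional characteristic function to high order in the time to maturity and then differences the expansion. They also import results on option prices and observation errors from \cite{T19,T21}.

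This paper proves the CLTs without those results. By the Cauchy--Schwarz inequality, only the sum of the squared increments of the bias matters. The options in the estimation window share their expiration date, so the bias is close to a function of a martingale. The squared increments of a martingale over a block of dates are controlled by one conditional variance at the end of the block. We bound this variance by one application of It\^o's formula and a one-line recursion over the layers of the model. The remaining parts also become shorter. All bounds on option prices come from the spanning identity and monotonicity in the strike, and each CLT reduces to that for one scalar martingale.

The closest earlier work is \cite{CT23}, from which we take the idea of restarting the layers from earlier values with a modified jump intensity. The phase correction in \eqref{eq:K} is the first-order term in the expansions of that paper and of \cite{T21}. Applying It\^o's formula to a Black--Scholes value is the method of \cite{A12}. Bounding the variation of conditional expectations by decoupling the noise on an interval is the method of \cite{GY21}. The autocovariance correction goes back to \cite{Z96}, and the martingale approximation to \cite{G69}.

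We do not prove the statement of CT word for word, because it is false in that form. We add one assumption, and we show that neither of its two parts can simply be omitted. Remark~\ref{rem:hyp} lists the differences between our hypotheses and theirs.

Sections~\ref{sec:setting} and \ref{sec:options} describe the model and the data. Section~\ref{sec:theory} states the CLTs, Section~\ref{sec:ex} gives the counterexamples and Section~\ref{sec:concl} concludes. The bias is bounded in Appendix~\ref{sec:bias}, and the CLTs are proved in Appendix~\ref{sec:proofs}.

\section{Setting}\label{sec:setting}

The filtered space $(\Omega,\calf,(\calf_s))$ carries a statistical measure $\mathbb P$ and a locally equivalent risk-neutral measure $\Q$. Write $\E_s=\E^\Q[\,\cdot\mid\calf_s]$. Under $\Q$, the price $e^x$ is a martingale and
\begin{equation}\label{eq:model}
\begin{split}
dx_s&=\alpha_s\,ds+\si_s\,dW_s+\int z_1\,\wh\mu(ds,dz),\\
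d\si_s&=\alpha^\si_s\,ds+\si^\si_s\,dW_s+\ov\si^\si_s\,d\ov W_s+\int\gamma^\si(s,z)\,\wh\mu(ds,dz).
\end{split}
\end{equation}
Here $W$ and $\ov W$ are independent Brownian motions, and $\wh\mu=\mu-\la(s-,z)\,dz\,ds$ is a compensated integer-valued random measure with marks $z\in\R^{d'}$. For a $C^2$-function $F$ on $(0,\infty)$ and a fixed $t>0$, the targets are
\[
VV_t=4\si_t^2F'(\si_t^2)^2\bigl((\si^\si_t)^2+(\ov\si^\si_t)^2\bigr),\qquad LV_t=2\si_t^2F'(\si_t^2)\si^\si_t.
\]
The observation dates are $s_j=t-(k-j)\Delta$, $j=0,\dots,k$; unlike CT, we number them forward in time. The options expire at $S=t+T$ or at $S=t+\tau T$, where $\tau>1$ is fixed. We suppress the index $n$ of the sequences $k\to\infty$, $\Delta\to0$ and $T\to0$.

\section{Option-Based Volatility Estimators}\label{sec:options}

Fix a date $s=s_j$ and an expiry $S$, and let $X=x_S-x_s$. The price of the out-of-the-money option with log-moneyness $y$, divided by its strike, is
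\[
P(y)=\E_s(1-e^{X-y})^+\quad(y\le0),\qquad P(y)=\E_s(e^{X-y}-1)^+\quad(y>0).
\]
Fubini's theorem and $\E_se^X=1$ give the spanning identity of \cite{BM00} and \cite{CM01}:
\begin{equation}\label{eq:span}
\E_se^{qX}=1+q(q-1)\int_\R e^{qy}P(y)\,dy,\qquad q\in\{-1,2\}\cup i\R.
\end{equation}
We observe $P(y_l)(1+\zeta_l\ov\epsilon_l)$ on a grid $y_1<\dots<y_{\max}$ with gaps $\delta_l=y_{l+1}-y_l$. The grid and the errors depend on the date and the expiry. For $u>0$ and $v_j=u/\sqrt{S-s_j}$, put
\[
\call_j=\E_{s_j}e^{iv_jX},\qquad \wh\call_j=1-(v_j^2+iv_j)\sum_le^{iv_jy_l}P(y_l)(1+\zeta_l\ov\epsilon_l)\delta_l,
\]
and $\wh V^S_j=F(-2u^{-2}\log|\wh\call_j|)$. The estimator of $F(\si_{s_j}^2)$ is
\begin{equation}\label{eq:Vhat}
\wh V_j=\pi_j\wh V_j^{t+T}+(1-\pi_j)\wh V_j^{t+\tau T},
\end{equation}
where $\pi_j=1$ (one maturity) or $\pi_j=(t+\tau T-s_j)/((\tau-1)T)$ (two maturities).

\begin{assumption}\label{ass:A}
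There are an adapted c\`adl\`ag process $C_s$, a deterministic sequence $\delta$ and a continuous random function $\varrho$ such that the following holds, with $\delta_*=\delta/\sqrt T$.
\begin{enumerate}
\item For $s\le r\le t+1$, $\ \E_s\bigl[\alpha_r^4+\si_r^6+e^{4|x_r|}+(\int(e^{3|z_1|}-1)\la(r,z)\,dz)^4\bigr]\le C_s$.
\item At date $s$, the grid and the $\zeta_l$ are $\calf_s$-measurable, $\delta_l\le C_s\delta$ and $|\zeta_l|\le C_s$. Along any sequence of dates with $(S-s_j)/T\to\varsigma$, and for every $M$, we have $\zeta_l^2\delta_l/\delta\to\varrho(\varsigma)$ in probability, uniformly over $|y_l|\le M\sqrt T$.
\item Uniformly over the dates, $e^{y_1}+e^{-y_{\max}}=O_p(\delta_*)$.
\item The $\ov\epsilon_l$ are defined on an extension of $\Omega$, independent of $\calf$, and i.i.d.\ across strikes, dates and expiries. They have mean $0$, variance $1$ and moments of all orders.
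\end{enumerate}
\end{assumption}

In the notation of CT, $\varrho(\varsigma)=\rho_{t,\varsigma}(0)\zeta_{t,\varsigma}(0)^2$.

\section{Volatility of Volatility and Leverage Effect Estimators}\label{sec:theory}

Let $D_j=\wh V_j-\wh V_{j-1}$ and $D'_j=x_{s_j}-x_{s_{j-1}}$, each replaced by $0$ if its absolute value exceeds a threshold $\upsilon_n\in(0,\infty]$. With $q_j=D_j^2+2D_jD_{j+1}$ and $q'_j=D_jD'_j$, the statistics of CT are
\begin{align*}
\wh{VV}&=\frac1{k\Delta}\sum q_j,&\wh{\mathrm{AVar}}&=\frac1{k\Delta^2}\Bigl(\sum q_j^2+2\sum q_jq_{j+1}-3\sum q_jq_{j+2}\Bigr),\\
\wh{LV}&=\frac1{k\Delta}\sum q'_j,&\wh{\mathrm{AVar}}{}'&=\frac1{k\Delta^2}\Bigl(\sum (q'_j)^2-\sum q'_jq'_{j+2}\Bigr).
\end{align*}
Each sum runs over the indices for which its terms are defined. Put $\ov\Delta=\Delta+\delta_*$.

\begin{assumption}\label{ass:B}
For an integer $N\ge3$, some $\phi\in[0,1]$ and some $\iota>0$,
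\begin{gather*}
kT^N/\Delta\to0,\quad kT=O(1),\quad k\Delta=O(T),\quad k^2\Delta\to0,\quad k\delta_*\to0,\\
\Delta/\ov\Delta\to\phi,\quad \ov\Delta/\upsilon_n^2=O(k^{-\iota}).
\end{gather*}
\end{assumption}

Two further assumptions are stated in Appendix~\ref{sec:bias}. Assumption~\ref{ass:C} is the structural hypothesis of CT that $x$ has $N$ hidden layers. Assumption~\ref{ass:D} is the repair. Let $\varrho_*=\varrho(1)$ for one maturity and $\varrho_*=\varrho(1)+\varrho(\tau)$ for two, and set
\[
\Omega_+=\bigl\{\si_t\ne0,\ \phi VV_t+(1-\phi)F'(\si_t^2)^2\varrho_*>0\bigr\}.
\]

\begin{theorem}\label{thm:vov}
Under Assumptions~\ref{ass:A}--\ref{ass:D}, and for either choice of weights in \eqref{eq:Vhat},
\[
\sqrt{k/\wh{\mathrm{AVar}}}\;(\wh{VV}-VV_t)\stab N(0,1)\qquad\text{on }\Omega_+.
\]
The convergence is stable under the statistical measure, and the limit is independent of $\calf$ and of the observation errors.
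\end{theorem}

\begin{theorem}\label{thm:lev}
Under the same conditions and in the same sense,
\[
\sqrt{k/\wh{\mathrm{AVar}}{}'}\;(\wh{LV}-LV_t)\stab N(0,1)\qquad\text{on }\Omega_+.
\]
\end{theorem}

\begin{remark}\label{rem:hyp}
The hypotheses differ from those printed in CT in three ways.

(i) We need weaker rate conditions. We drop the condition $kT\to0$ for one maturity, the factor $\log T$ in $k\delta_*\to0$, and one of the two conditions on $\upsilon_n$.

(ii) Several conditions are stated in a stricter working form. The set $\Omega_+$ is where the asymptotic variances in CT are positive; a constant $F$, for example, gives the ratio $0/0$. The printed condition on the strike range does not force the range to grow, and Assumption~\ref{ass:A}3 follows from it once the sign of its exponent is reversed. We make explicit the bound on $\zeta_l$ and the uniformity over dates in Assumption~\ref{ass:A}2. In Assumption~\ref{ass:C}, the local bounds apply to every layer and not only to the last, the mean-square bounds are not truncated at $1$, and the summability and second moments of jumps are expressed by integral bounds.

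(iii) Assumption~\ref{ass:D} is new. Its first part says that the localizing times are unlikely to follow each other quickly, and it is void when the bounds are global. Its second part concerns random jump intensities and is void for $N\le4$. We do not claim that this repair is the weakest possible. In particular, the first part in effect requires locally bounded jump sizes in volatility and in the deeper layers, though not in the price.
\end{remark}

\begin{remark}
The asymptotic variances are given by \eqref{eq:Sigma} and \eqref{eq:nu}. The squared noise variance has coefficient $8$, as in \cite{HL06}, where Remark 4.3 of CT has $40$. Also, the noise variance changes across the window unless $k\Delta=o(T)$. Neither point affects the studentized statistics.
\end{remark}

\section{Counterexamples}\label{sec:ex}

Both examples satisfy Assumptions~\ref{ass:A}--\ref{ass:C} and the hypotheses of CT (switch the coefficients off smoothly after time $t+1$). Take $F(x)=x$, $\tau=2$, $T=T_n=2^{-4^n}$, no noise, no truncation, and an equidistant grid on $[-1/\delta,1/\delta]$ with $\delta=T\Delta$. Then $\phi=1$, and by Lemma~\ref{lem:opt} we may replace $\wh\call_j$ by $\call_j$. The drift $\alpha$ is chosen to make $e^x$ a martingale. Let $\psi\ge0$ be smooth with support in $(1,2)$ and integral $1$. In both examples $VV_t>0$ almost surely.

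\subsection{Local Bounds}

Option prices depend on events that never occur on the observed path, and localization does not remove this dependence. Take a third independent Brownian motion. Let $H_n$ be the event that it increases over step $\lfloor k/2\rfloor$ of the $n$th window. Let $A_n$ be an event of probability $n^{-2}$ determined by its increment over $[t,t+T_n/2]$. There are no jumps, and
\[
\si_r=2+\sin\ov W_r+\sum_n\psi\bigl(2(r-t)/T_n\bigr)\bone_{A_n\cap H_n}.
\]
All layers are bounded up to $\vt_m=\inf\{t+T_n/2:n\ge m,\ A_n\text{ occurs}\}$, and $\vt_m\uparrow\infty$ by the Borel--Cantelli lemma. Take $\Delta=T^2$, $k=T^{-1/4}$ and one maturity. Since $\si$ is independent of $W$,
\[
\call_j=\E_{s_j}\exp\Bigl(-\tfrac12(v_j^2+iv_j)\int_{s_j}^S\si_r^2\,dr\Bigr)=e^{-u^2\si_{s_0}^2/2}\bigl(1-K_nn^{-2}\Q(H_n\mid\calf_{s_j})\bigr)+O_{L^2}(\sqrt T),
\]
where $K_n$ does not depend on $j$ and is bounded away from $0$ and $1$. So one $D_j$ has exact order $n^{-2}$, while the squares of the others sum to $O_p(kT)=o_p(n^{-4})$. The statistic in Theorem~\ref{thm:vov} therefore tends to $1$ in probability.

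\subsection{Five or More Layers}

Let $\si=2+\sin\ov W$, $k=1/T$ and $\Delta=T^{7/2}$, which is admissible for $N\ge5$. Choose $f_1\in C_c^\infty$ with $\int f_1=\int(e^{z_1}-1-z_1)f_1=0$ and $\int z_1f_1=-1$, and $f\in C_c^\infty$ with $f\ge\|\psi\|_\infty|f_1|$. Put
\[
\la(r,z)=f(z)+f_1(z)\sum_n\psi\bigl((r-t)/T_n\bigr)U_n\sin Z_n,
\]
where $Z_n=(W_{t+T_n}-W_t)/\sqrt{T_n}$ and $U_n$ is the increment of $\ov W$ over the $n$th window, clipped to $[-T_n,T_n]$. The perturbation does not change $\alpha$ and has a bounded time derivative. Deleting the Brownian increments over $(a,s]$ changes it by $O(\sqrt{s-a})$ in $L^2$. Hence Assumption~\ref{ass:C} holds with $\vt_m=\infty$.

Let $\call^0_j$ refer to the model with $f_1=0$, to which Theorem~\ref{thm:vov} applies. For the first expiry, $\call_j-\call_j^0=O(T^3)$. For the second, condition on the Brownian motions and use $\int(e^{ivz_1}-1-ivz_1)f_1=iv+O(T^3)$. Integrating out $W$ then gives
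\[
\call_j-\call_j^0=-v_jTe^{-1/2}\,\E_{s_j}\Bigl[\Xi_j\,U_n\sinh\Bigl(\frac{v_j}{\sqrt T}\int_t^{t+T}\si_r\,dr\Bigr)\Bigr]+O(T^3).
\]
Here $\Xi_j$ is a deterministic multiple of $\exp(-\frac12(v_j^2+iv_j)\int_{s_j}^S\si_r^2\,dr)$, and $\E_{s_j}\Xi_j=\call_j^0$. By a second-order Taylor expansion in $\ov W-\ov W_{s_0}$, freezing $\si$ at $\si_{s_0}$ changes $\call_j^0$ and $\E_t[\Xi_j\sinh(\cdots)]$ by $O(T)$ in $L^4$. Since $U_n=O_{L^4}(T^{5/4})$ and clipping has exponentially small probability,
\[
-\frac2{u^2}\log\Bigl|\frac{\call_j}{\call^0_j}\Bigr|=K(\si_{s_0})\sqrt T\,(\ov W_{s_j}-\ov W_{s_0})+O_{L^2}(T^{11/4}),\qquad K(\si)=\frac{\sqrt2}{u\sqrt e}\sinh\frac{u\si}{\sqrt2}.
\]
We have $kT^{11/2}=o(\Delta)$ and $1-\pi_j=-1+O(T^{3/2})$. So for two maturities, $\sqrt k\,\wh{VV}$ is shifted by $-4K(\si_t)\si_t\cos\ov W_t+o_p(1)$, while the limit of $\wh{\mathrm{AVar}}$ is unchanged. The CLT fails.

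\section{Conclusion}\label{sec:concl}

Inference on volatility of volatility and leverage from options does not require the form of the bias in spot variance. A bound on its quadratic variation is enough, and the common expiration date makes that bound a martingale estimate. Allowing unbounded volatility jumps would call for conditional moment conditions in place of Assumption~\ref{ass:D}1, which we have not pursued.

\appendix
\section*{Appendix}

\section{High-Frequency Increments of the Bias}\label{sec:bias}

We work under $\Q$. Let $\mathbb W=(W,\ov W,\dots)$ be a $d$-dimensional $(\calf_s)$-Brownian motion. Let $\mathfrak p$ be an $(\calf_s)$-Poisson measure on $[0,\infty)\times\R^{d'}\times\R$ with Lebesgue intensity $\mathfrak q$. The measure $\mu$ retains the points $(s,z,w)$ of $\mathfrak p$ with $0\le w\le\la(s-,z)$, and
\[
d\la(s,z)=\alpha^\la(s,z)\,ds+\si^\la(s,z)\,d\mathbb W_s+\int\gamma^\la(s,z,z',w)\,(\mathfrak p-\mathfrak q)(ds,dz',dw).
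\]
We write $|\gamma^\la(s,z)|$ for the norm in $L^2(dz'\,dw)$. With $dY=(d\mathbb W,ds,\wh\mu)$, the layers of $x$ are
\[
\theta^1=(\alpha,\si),\qquad d\theta^j=\theta^{j+1}\,dY,\quad j=1,\dots,N.
\]
Thus $\theta^{j+1}$ lists the $d$ Brownian coefficients of $\theta^j$, its drift, and its jump coefficient $\theta^{j+1}(z)$. Given a weight $J$, we define Hilbert norms recursively: $|\theta^{j+1}|^2$ is the sum of the squared norms of the first $d+1$ entries and $\int|\theta^{j+1}(z)|^2J(z)\,dz$. For $a<s$, let $\mathcal H^{a,s}$ be the filtration on $[s,\infty)$ generated by $\calf_a$ and the increments of $(\mathbb W,\mathfrak p)$ after $s$.

\begin{assumption}\label{ass:C}
There are stopping times $\vt_m\uparrow\infty$ and $\mathcal H^{a,s}$-predictable processes $\la_{a,s}$ with the following property. For each $m$ there are a constant $C$ and functions $J\ge0$ and $0\le G\le C$, with $\int(|z_1|+z_1^2+G^2)J\,dz<\infty$, such that the bounds below hold for $a<s\le r\le t+1$ on $\{r\le\vt_m\}$. Here $\|\cdot\|_2$ is the $L^2$-norm on this event.
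\begin{enumerate}
\item $(\la+|\alpha^\la|+|\si^\la|+|\gamma^\la|)(r,z)\le J(z)$ and $\|(\si^\la,\gamma^\la)(r,z)-(\si^\la,\gamma^\la)(s,z)\|_2\le\sqrt{r-s}\,J(z)$.
\item $|\theta^j_r|\le C$ for $1\le j\le N+1$, and $|\theta^j_r(z)|\le G(z)$ for $2\le j\le N+1$.
\item $\|\la(r,z)-\la_{a,s}(r,z)\|_2\le(\sqrt{s-a}+(r-s)^2)J(z)$.
\item $\int|\gamma^\si(r,z)|\la(r,z)\,dz\le C$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:D}
In the notation of Assumption~\ref{ass:C}, the following holds for each $m$.
\begin{enumerate}
\item $\Q(\vt_m\le t+1,\ \vt_{m+1}\le\vt_m+h)=O(h^{2N})$ as $h\to0$.
\item If $N\ge5$, then
\[
\|\la(r,z)-\la(s,z)-\la_{a,s}(r,z)+\la(a,z)\|_2\le\bigl(\sqrt{(s-a)(r-s)}+(r-s)^{N/2}\bigr)J(z),
\]
and $G^{N/(N-2)}J$ is integrable over the set of $z$ for which $\la(\cdot,z)$ is random.
\end{enumerate}
\end{assumption}

Part 1 holds, for instance, for the exit times of a diffusion with locally bounded coefficients from compact neighborhoods of its starting point, each in the interior of the next. Part 2 holds whenever $\la$ is deterministic.

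\begin{theorem}\label{thm:bias}
Under Assumptions~\ref{ass:B}--\ref{ass:D}, and for either expiry, $B_j=-2u^{-2}\log|\call_j|-\si_{s_j}^2$ satisfies
\[
\max_j|B_j|=o_p(\sqrt T),\qquad\sum_j(B_j-B_{j-1})^2=o_p(\Delta).
\]
\end{theorem}

We use the conditional forms of two inequalities for a Hilbert-valued martingale $M$ starting at $0$. They are $\E\sup|M|\le C\E\langle M\rangle^{1/2}$ \citep{L77} and $\E\sup|M|^p\le C\E[M]^{p/2}$ for $1\le p\le2$ \citep[see][]{MR16}.

\begin{proof}
Fix $m$. It suffices to argue on $\{\vt_m>t\}$. Let $\vt=\vt_{m+1}$, with its functions $J$ and $G$. Let $\|\xi\|$ be the $L^2$-norm of $\xi\bone_{\{s_0<\vt_m\}}$, and let $\lesssim$ hide deterministic constants. As $S-s_0\lesssim T$, Assumption~\ref{ass:D}1 gives
\begin{equation}\label{eq:exit}
\|\bone_{\{\vt\le S\}}\|\lesssim T^N=o(\Delta).
\end{equation}
Put $b=\alpha-\int z_1\la\,dz$ and $\kappa=\si^2\si^\si$. If $U$ is one of $x$, $b$, $\kappa$, $\theta^1,\dots,\theta^N$, $\la(\cdot,z)/J(z)$, stopped at $\vt$, then Assumption~\ref{ass:C} gives
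\begin{equation}\label{eq:incr}
|\E_s(U_r-U_s)|+\E_s|U_r-U_s|^2\lesssim r-s.
\end{equation}

\emph{Step 1: It\^o's formula.} Let $v\in[v_0,v_k]$, so that $v\asymp T^{-1/2}$, and let $s_0\le s\le r\le S$. Put $y_r=v^2(S-r)/2$, $\varphi_s(r)=v(S-r)(b_s-y_r\kappa_s)$ and
\begin{equation}\label{eq:K}
K_{s,r}=\exp\bigl\{iv(x_r-x_s)-y_r\si_r^2+y_s\si_s^2+i\varphi_s(r)-i\varphi_s(s)\bigr\}.
\end{equation}
Up to time $\vt$, the process $r\mapsto K_{s,r}$ is bounded and has drift $K_{s,r}\beta_{s,r}$, where
\begin{align*}
\beta_{s,r}&=iv\{b_r-b_s-2y_r(\kappa_r-\kappa_s)\}+\beta'_r,\\
\beta'_r&=y_r(2y_r\si_r^2-1)\bigl((\si^\si_r)^2+(\ov\si^\si_r)^2\bigr)-2y_r\si_r\alpha^\si_r+\int\chi(z,y_r,\si_r,\gamma^\si(r,z))\,\la(r,z)\,dz,
\end{align*}
and $\chi(z,y,\si,\gamma)=e^{ivz_1-y(2\si\gamma+\gamma^2)}-1+2y\si\gamma$. For bounded $y,\si$ and $|\gamma|\le G(z)$,
\begin{equation}\label{eq:chi}
|\chi|+|\partial_y\chi|+|\partial_\si\chi|+|\partial_\gamma\chi|^2\lesssim\omega(z):=(|vz_1|\wedge1)+G(z)^2.
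\end{equation}
By dominated convergence, $\sqrt T\int\omega J\,dz\to0$. Applying $v\partial_v$ to $\beta_{s,r}$ produces terms with the same bounds as those in $\beta_{s,r}$, and one further term $ivI_r$, where
\[
I_r=\int z_1e^{ivz_1}e^{-y_r(2\si_r\gamma^\si(r,z)+\gamma^\si(r,z)^2)}\la(r,z)\,dz.
\]
By \eqref{eq:incr}, evaluating $\si,\gamma^\si,\la$ at $t\wedge\vt$ instead of $r$ changes $I_r\bone_{\{r<\vt\}}$ by $O(\sqrt T)$ in norm. The resulting integral is bounded, and it tends to $0$ by the Riemann--Lebesgue lemma, uniformly over bounded $y_r$.

Choose a deterministic $\ve\to0$ that dominates $k^{-1/4}$, $\sqrt T\int\omega J\,dz$ and $\|I_r\bone_{\{r<\vt\}}\|$ for all $r$ and $v$. Then $T^{1/4}\lesssim\ve$, and $\ov\beta_{s,r}=\sqrt T\beta_{s,r}\bone_{\{r<\vt\}}$ satisfies
\begin{equation}\label{eq:beta}
|\ov\beta_{s,r}|\lesssim1,\qquad\E_s|\ov\beta_{s,r}|^2\lesssim\ve^2,\qquad\|v\partial_v\ov\beta_{s,r}\|\lesssim\ve.
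\end{equation}
Define
\begin{equation}\label{eq:R}
R_s(v)=\E_sK_{s\wedge\vt,S\wedge\vt}-1=T^{-1/2}\int_s^S\E_s[K_{s,r}\ov\beta_{s,r}]\,dr.
\end{equation}
Since $|v\partial_vK_{s,r}|\lesssim1+v|x_r-x_s|$ before $\vt$, we obtain
\begin{equation}\label{eq:Rsize}
|R_s(v)|\lesssim\ve\sqrt T,\qquad\|v\partial_vR_s(v)\|\lesssim\ve\sqrt T.
\end{equation}
Let $R_j=R_{s_j}(v_j)$. On $\{\vt>t\}$ and for $v=v_j$, the quantity $e^{-u^2B_j/2}=|\E_{s_j}K_{s_j,S}|$ differs from $|1+R_j|$ by at most a multiple of $\Q(\vt\le S\mid\calf_{s_j})$. By \eqref{eq:exit}, the squares of these differences sum to $o_p(\Delta)$ on $\{\vt_m>t\}$. This proves the first assertion and reduces the second to
\begin{equation}\label{eq:goal}
\sum_j\|R_j-R_{j-1}\|^2=o(\Delta).
\end{equation}

\emph{Step 2: $R_j$ is nearly a martingale.} Write $R_j-R_{j-1}=M_j+A_j$ with $M_j=R_j-\E_{s_{j-1}}R_j$. We claim that
\begin{equation}\label{eq:drift}
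\|A_j\|\lesssim\ve\Delta/\sqrt T+\sqrt{\Delta/T}\,\|M_j\|.
\end{equation}
Let $a=s_{j-1}$, $s=s_j$, $v=v_j$ and $H=K_{a\wedge\vt,s\wedge\vt}\,e^{i\psi}$, where $\psi=\varphi_s(s)-\varphi_a(s)$ is computed from the stopped $b$ and $\kappa$. By \eqref{eq:incr} and \eqref{eq:beta},
\begin{align*}
|\E_aK_{a\wedge\vt,s\wedge\vt}-1|&\lesssim\ve\Delta/\sqrt T,&\E_a|K_{a\wedge\vt,s\wedge\vt}-1|^2&\lesssim\Delta/T,\\
|\E_a\psi|&\lesssim\sqrt T\Delta,&\E_a\psi^2&\lesssim T\Delta.
\end{align*}
Hence $|\E_aH-1|\lesssim\ve\Delta/\sqrt T$ and $\E_a|H-1|^2\lesssim\Delta/T$. On $\{\vt>S\}$ we have $K_{a,S}=HK_{s,S}$. So, up to an error of norm $O(T^N)$,
\[
R_a(v)=\E_a[H(1+R_j)]-1=\E_aR_j+(\E_aH-1)(1+\E_aR_j)+\E_a[(H-1)M_j].
\]
Finally, $|v_j/v_{j-1}-1|\lesssim\Delta/T$, so $\|R_a(v_j)-R_{j-1}\|\lesssim\ve\Delta/\sqrt T$ by \eqref{eq:Rsize}. This proves \eqref{eq:drift}.

\emph{Step 3: The conditional variance.} Let $s_0\le a<s\le t$ and $h=s-a$. Put $N'=N\vee4$, $p=N'/(N'-2)$ and
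\[
\ell=\sqrt h+T^{N'/2},\qquad\eta=\ve\sqrt h+T^{(N-1)/2}+(T\sqrt h)^{1/p}.
\]
Then $\ve\ell+(T\ell)^{1/p}\lesssim\eta$. We claim that
\begin{equation}\label{eq:innov}
\|R_s(v)-\E_aR_s(v)\|\lesssim\sqrt T\,\eta.
\end{equation}
Let $\mathcal H=\mathcal H^{a,s}_\infty$. We measure the dependence of a variable $\xi$ on the interval $(a,s]$ by
\[
[\xi]=\inf\bigl\{\|\E_s(|\xi-\wt\xi|\bone_{\{\vt>S\}})\|:\wt\xi\text{ is $\mathcal H$-measurable}\bigr\}.
\]
Suppose that on $\{\vt>S\}$ the variable $\xi$ lies in a closed convex set. Projecting $\wt\xi$ onto this set shows that $[f(\xi)]\le L[\xi]$ whenever $f$ is $L$-Lipschitz on it; $f$ may have $\mathcal H$-measurable parameters. In particular, $[\xi\xi']\lesssim[\xi]+[\xi']$ for bounded variables. Also, $\E_s\wt\xi$ is $\calf_a$-measurable by independence, so $\|\E_s\xi-\E_a\xi\|\lesssim[\xi]+T^N$ for bounded $\xi$. By \eqref{eq:R}, it is enough to show that $[K_{s,r}\ov\beta_{s,r}]\lesssim\eta$. Below, values at time $a$ are those of the stopped processes.

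We start with the intensity. There is an $\mathcal H^{a,s}$-predictable $\Lambda$ with
\begin{equation}\label{eq:Lambda}
\bigl\|(\la(r,z)-\la(s,z)-\Lambda(r,z))\bone_{\{r\le\vt\}}\bigr\|\lesssim(\ell\wedge\eta)J(z).
\end{equation}
For $N\ge5$, take $\Lambda=\la_{a,s}-\la(a,\cdot)$ and use Assumption~\ref{ass:D}2. For $N\le4$, this choice has error $O(\ell J)$ by Assumption~\ref{ass:C}3. Integrating $(\si^\la,\gamma^\la)(a,z)$ against $(\mathbb W,\mathfrak p-\mathfrak q)$ over $(s,r)$ instead has error $O(TJ)$ by Assumption~\ref{ass:C}1. The better of the two choices works, because $\ell\wedge T\le(T\ell)^{1/2}\lesssim\eta$. Let $\wt\la$ be $\la(a,\cdot)+\Lambda$ clipped to $[0,J]$, except that $\wt\la=\la$ at those $z$ where $\la$ is deterministic. Then $\|(\la-\wt\la)(r,z)\bone_{\{r\le\vt\}}\|\lesssim\ell J(z)$.

Next come the layers. Define $\wt Y$ like $Y$, with $\wt\la$ in place of $\la$. Put $\wt\theta^N=\theta^N_a$ and $\wt\theta^j_r=\theta^j_a+\int_s^r\wt\theta^{j+1}\,d\wt Y$ for $j<N$, and let
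\[
e_j=\Bigl\|\E_s\sup_{s\le r\le S\wedge\vt}\bigl|(\theta^j_r-\theta^j_s)-(\wt\theta^j_r-\theta^j_a)\bigr|\Bigr\|.
\]
For $j<N$, the difference equals $\int(\theta^{j+1}-\wt\theta^{j+1})\,d\wt Y+\int\theta^{j+1}\,d(Y-\wt Y)$. The last integral is a purely discontinuous martingale. Its jumps are bounded by $G(z)$ and arrive with intensity $|\la-\wt\la|$. Since $p\le2$, the conditional $p$th moment of its supremum is at most a multiple of $\E_s\int_s^{S\wedge\vt}\!\int G^p|\la-\wt\la|\,dz\,dr$, which has norm $O(T\ell)$. Applying Lenglart's inequality to the martingale part of the other integral, we get
\[
e_N\lesssim\sqrt T,\qquad e_j\lesssim\sqrt T\,(e_{j+1}+\sqrt h)+(T\ell)^{1/p}.
\]
Hence $e_1+e_2\lesssim\eta$. By \eqref{eq:Lambda}, the vector $U=(\theta^1,\theta^2,b)$ thus satisfies $[U_r-U_s]\lesssim\eta$ and $[U_r]\lesssim\sqrt h+\eta$. Inserting the same approximations into
\[
X_r:=v\{x_r-x_s-\si_s(W_r-W_s)\}=v\int_s^rb\,dr'+v\int_s^r(\si-\si_s)\,dW+v\int_s^r\!\!\int z_1\,d\mu
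\]
gives $[X_r]\lesssim\sqrt T(\sqrt h+\eta)+e_1+\sqrt T\ell\lesssim\eta$.

It remains to combine these bounds. By \eqref{eq:chi}, $\sqrt T\beta'_r$ is Lipschitz in $U_r$ with constant $O(\ve)$, and replacing $\la$ by $\wt\la$ in it costs $O(\ve\ell)$. So $[\sqrt T\beta'_r]\lesssim\eta$. Next, $\kappa_r-\kappa_s=f(U_s+I)-f(U_s)$, where $f$ is a polynomial and $I=U_r-U_s$. Replacing $U_s$ by $U_a$ while keeping $I$ changes it by $O(|U_s-U_a||I|)$, which costs $O(\sqrt{hT})$. It follows that $[\ov\beta_{s,r}]\lesssim\eta$.

Finally, write $K_{s,r}$ as a function of $U_s$, $I$, $X_r$ and $W_r-W_s$, and let $K'$ result from replacing $U_s$ by $U_a$. Then $[K']\lesssim\eta$, and so $[K'\ov\beta_{s,r}]\lesssim\eta$. On $\{\vt>S\}$,
\[
|K_{s,r}-K'|\lesssim(1+v|W_r-W_s|)\,|U_s-U_a|.
\]
By \eqref{eq:beta} and the conditional Cauchy--Schwarz inequality, $[(K_{s,r}-K')\ov\beta_{s,r}]\lesssim\ve\sqrt h$. This proves \eqref{eq:innov}.

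\emph{Step 4: Orthogonality.} Let $L=k\wedge\lceil T/(\ve k\Delta)\rceil$ and $h=L\Delta\asymp(k\Delta)\wedge(T/(\ve k))$. Then
\[
\frac hT\to0,\qquad\frac{\ve h}{\sqrt T}=o(\sqrt{h/k}),\qquad\frac{k^2T^{N'}}h\lesssim\frac{kT^N}\Delta+\ve(kT)^3\to0,
\]
and consequently
\[
\frac{kT\eta^2}h\lesssim\ve^2+\frac{kT^N}\Delta+(kT)^{1-4/N'}\Bigl(\frac{k^2T^{N'}}h\Bigr)^{2/N'}\to0.
\]
Consider a block of $L$ consecutive steps, from date $a$ to date $s_{j'}$. With sums over the block, let $\mathcal M^2=\sum\|M_j\|^2=\|\sum M_j\|^2$. Since $\sum M_j=(1-\E_a)(R_{j'}-\sum A_j)$, the bounds \eqref{eq:drift} and \eqref{eq:innov} yield
\[
\mathcal M+\sum\|A_j\|\lesssim\sqrt T\,\eta+\ve h/\sqrt T+\sqrt{h/T}\,\mathcal M.
\]
The last term is absorbed on the left, so the block contributes $o(h/k)$ to \eqref{eq:goal}. At most $2k/L$ such blocks cover the window, and \eqref{eq:goal} follows.
\end{proof}

\section{Proofs}\label{sec:proofs}

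The statistics depend only on $\calf_t$ and the observation errors, and stable convergence survives an equivalent change of measure. We may therefore continue under $\Q$, extended by the law of the errors. We first prove a CLT for Gaussian increments observed with noise.

\begin{proposition}\label{prop:clt}
Let $(\xi_j,g_j)^\top=\Gamma_n(\mathbb W_{s_j}-\mathbb W_{s_{j-1}})/\sqrt\Delta$, where the matrices $\Gamma_n$ are uniformly bounded and $\calf_{s_0}$-measurable, and
\[
\Gamma_n\Gamma_n^\top=\begin{pmatrix}c''_n&c'_n\\c'_n&c_n\end{pmatrix}\xrightarrow{p}\begin{pmatrix}c''&c'\\c'&c\end{pmatrix}.
\]
Let $\epsilon_j$ be a linear combination of the errors at date $s_j$ with $\calf_{s_j}$-measurable weights. Suppose that, given $\calf$, its variance $\nu_j$ is uniformly bounded and each higher cumulant tends to $0$ uniformly. Suppose also that $k^{-1}\sum\E|\nu_j-\nu(j/k)|\to0$ for a bounded continuous random function $\nu$. Put $d_j=g_j+\epsilon_j-\epsilon_{j-1}$, $q_j=d_j^2+2d_jd_{j+1}$, $q'_j=\xi_jd_j$ and
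\begin{equation}\label{eq:Sigma}
\Sigma=\int_0^1\bigl(6c^2+8c\nu(y)+8\nu(y)^2\bigr)\,dy,\qquad\Sigma'=\int_0^1\bigl(cc''+(c')^2+2c''\nu(y)\bigr)\,dy.
\end{equation}
Then, with an independent standard normal $Z$,
\begin{align*}
k^{-1/2}\sum(q_j-c_n)&\stab\sqrt\Sigma\,Z,&k^{-1}\sum q_j(q_j+2q_{j+1}-3q_{j+2})&\xrightarrow{p}\Sigma,\\
k^{-1/2}\sum(q'_j-c'_n)&\stab\sqrt{\Sigma'}\,Z,&k^{-1}\sum q'_j(q'_j-q'_{j+2})&\xrightarrow{p}\Sigma'.
\end{align*}
These limits persist if $d_j$ and $\xi_j$ are perturbed by terms whose squares sum to $o_p(1)$.
\end{proposition}

\begin{proof}
All variables have bounded moments of every order. So boundary terms can be ignored, and the last assertion follows from H\"older's inequality.

Let $\E^y$ refer to the stationary model in which the $(\xi_j,g_j,\epsilon_j)$ are i.i.d.\ centered Gaussian, $(\xi_j,g_j)$ has the limiting covariance, and $\epsilon_j$ is independent of $(\xi_j,g_j)$ with variance $\nu(y)$. If $\Pi_j$ is a fixed polynomial in the variables within a fixed distance of index $j$, then
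\begin{equation}\label{eq:lln}
k^{-1}\sum\Pi_j\xrightarrow{p}\int_0^1\E^y\Pi_0\,dy.
\end{equation}
Indeed, the $\Pi_j$ are finitely dependent given $\calf$, so we may replace them by $\E[\Pi_j\mid\calf]$. By the hypotheses on cumulants, we may compute these as if the neighboring $\epsilon$'s were $N(0,\nu(j/k))$. What remains are averages of polynomials in $(\xi,g)$, weighted by powers of $\nu(j/k)$. These polynomials are finitely dependent given $\calf_{s_0}$, and approximating $\nu$ by step functions gives \eqref{eq:lln}.

Expanding the squares shows that $q_j-c_n=M_j+f_j-f_{j-1}$, where
\[
M_j=g_j^2-c_n+2g_j(g_{j-1}-\epsilon_{j-2})+2\epsilon_jd_{j-1},\qquad f_j=2d_j(d_{j+1}+\epsilon_j)-\epsilon_j^2.
\]
Both $M_j$ and $q'_j-c'_n$ are martingale differences for the $\si$-fields $\calf_{n,j}$ generated by $\calf_{s_j}$ and the errors up to date $s_j$. By \eqref{eq:lln}, the averages of their squares tend to $\Sigma$ and $\Sigma'$.

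Theorem 3.2 of \cite{HH80} states the following. A martingale difference array $X_{n,j}$ with $\calf_{n,j}\subset\calf_{n+1,j}$, $\E\max_jX_{n,j}^2\to0$ and $\sum_jX_{n,j}^2\xrightarrow{p}\Sigma$ has row sums converging stably to $\sqrt\Sigma Z$. For our arrays, divided by $\sqrt k$, the condition on the maximum follows from bounded fourth moments. To obtain nesting, drop the index $j=k$. Every subsequence has a further one in which each window starts after the last retained date of the previous window. This proves both CLTs.

In the stationary model, $q_0$ depends on the variables in $q_2,q_3,\dots$ only through the term $2d_0\epsilon_1$, and $d_0$ is centered and independent of those variables. So the autocovariances of $q$ vanish beyond lag one. Hence $\E^y[q_0(q_0+2q_1-3q_2)]$ is the long-run variance of $q$, which is $\E^yM_0^2$. Similarly, $\E^y[q'_0(q'_0-q'_2)]$ is the variance of $q'_0$. Now apply \eqref{eq:lln}.
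\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:vov} and \ref{thm:lev}]
By Theorem~\ref{thm:bias} and Lemma~\ref{lem:opt} below, $-2u^{-2}\log|\wh\call_j|\to\si_t^2$ in probability, uniformly in $j$. Working on $\{1/m<\si_t^2<m\}$, we may thus assume that $F$ has compact support in $(0,\infty)$, and we extend it by zero. Passing to subsequences, we may assume that $k\Delta/T\to\varkappa<\infty$. Write $\Delta_j$ for the increment over $[s_{j-1},s_j]$, and set
\[
\xi_j=\frac{\si_{s_0}\Delta_jW}{\sqrt\Delta},\qquad g_j=\frac{2\si_{s_0}F'(\si_{s_0}^2)\,(\si^\si_{s_0}\Delta_jW+\ov\si^\si_{s_0}\Delta_j\ov W)}{\sqrt{\ov\Delta}}.
\]

In \eqref{eq:model}, freeze the Brownian coefficients at $s_0$ and discard all other terms. By \eqref{eq:incr}, the squared errors from freezing sum to $O_p((k\Delta)^2)=o_p(\Delta)$. The discarded terms obey the same bound, because their total variation over the window is $O_p(k\Delta)$. In particular, $\sum(\Delta_jx/\sqrt\Delta-\xi_j)^2=o_p(1)$ and $\sum(\Delta_j\si)^2=O_p(k\Delta)$.

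Let $V^S_j=F(\si_{s_j}^2+B_j)$. We have $\max_j(|\si_{s_j}-\si_{s_0}|+|B_j|)=o_p(k^{-1/2})$. So the mean value theorem gives, uniformly in $j$,
\[
\Delta_jV^S=\bigl(2\si_{s_0}F'(\si_{s_0}^2)+o_p(k^{-1/2})\bigr)\Delta_j\si+O(|\Delta_jB|).
\]
By Theorem~\ref{thm:bias}, $\sum(\Delta_jV^S-\sqrt{\ov\Delta}\,g_j)^2=o_p(\Delta)$. The same holds for the combination with weights $\pi_j$ and $1-\pi_j$. Indeed, the change in the weights adds $O(\Delta/T)\,o_p(\sqrt T)$ to each increment, and $k\Delta=O(T)$. Lemma~\ref{lem:opt} now yields
\[
\sum\bigl(\Delta_j\wh V/\sqrt{\ov\Delta}-d_j\bigr)^2=o_p(1),\qquad\text{with }\epsilon_j=\sqrt{\delta_*/\ov\Delta}\,\bigl(\pi_j\epsilon_j^{t+T}+(1-\pi_j)\epsilon_j^{t+\tau T}\bigr).
\]

Let $\vt'=\vt_m\wedge\inf\{s:C_s>m\}$. Set $(\xi_j,g_j)=0$ if $\vt'\le s_0$, and $\epsilon_j=0$ if $\vt'\le s_j$. This changes nothing on $\{\vt'>t\}$, and these events exhaust $\Omega$ as $m\to\infty$. The hypotheses of Proposition~\ref{prop:clt} now hold. On $\{\vt'>t\}$ we have $c=\phi VV_t$, $c'=\sqrt\phi\,LV_t$, $c''=\si_t^2$ and
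\begin{equation}\label{eq:nu}
\nu(y)=(1-\phi)\bigl\{\pi(y)^2\nu_*(1+\varkappa(1-y))+(1-\pi(y))^2\nu_*(\tau+\varkappa(1-y))\bigr\},
\end{equation}
where $\pi(y)$ is the limit of $\pi_j$ as $j/k\to y$ and $\nu_*$ is given by \eqref{eq:nustar}. By continuity of $\nu$ at $y=1$, both $\Sigma$ and $\Sigma'$ are positive on $\Omega_+$.

The moment bounds give $\max_j(|d_j|+|\xi_j|)=o_p(k^{\iota/2})$, so with probability tending to one no increment is truncated. The centerings in the proposition correspond to $VV_{s_0}$ and $LV_{s_0}$. By \eqref{eq:incr}, these differ from $VV_t$ and $LV_t$ by $O_p(\sqrt{k\Delta})=o_p(k^{-1/2})$. Taking ratios in Proposition~\ref{prop:clt} proves both theorems.
\end{proof}

It remains to prove the lemma on the option data.

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{ass:A}, and if $k\delta_*\to0$ and $k\Delta=O(T)$, we have $\max_j|\wh\call_j-\call_j|=o_p(1)$. If $F$ has compact support in $(0,\infty)$, then
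\[
\wh V^S_j=F(\si_{s_j}^2+B_j)+\sqrt{\delta_*}\,\epsilon^S_j+r_j,\qquad\sum r_j^2=o_p(\delta_*).
\]
Here $\epsilon^S_j$ is linear in the errors for date $s_j$ and expiry $S$, with $\calf_{s_j}$-measurable weights. On $\{C_{s_j}\le m\}$, its conditional cumulant of order $q\ge2$ is $O(\delta_*^{q/2-1})$. If also Assumptions~\ref{ass:B}--\ref{ass:D} hold and $(S-s_j)/T\to\varsigma$, its conditional variance tends in probability to
\begin{equation}\label{eq:nustar}
\nu_*(\varsigma)=4F'(\si_t^2)^2e^{u^2\si_t^2}\frac{\varrho(\varsigma)}{\sqrt\varsigma}\int_\R\cos^2(uy)\Psi(y)^2\,dy,\qquad\Psi(y)=\E\bigl[(|\si_t|Z-|y|)^+\mid\calf\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $s=s_j$ and $v=v_j$, and work on $\{C_s\le m\}$. By It\^o's formula, the Cauchy--Schwarz inequality and Assumption~\ref{ass:A}1, $\E_se^{qX}-1\lesssim T$ for $q=-1,2$. Together with \eqref{eq:span}, this gives
\[
\int e^{|y|}P(y)\,dy\lesssim T,\qquad P(0)^2\le\E_s(e^X-1)^2\lesssim T.
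\]
The function $P$ increases on $(-\infty,0]$ and decreases on $[0,\infty)$. So $P(y)$ and $e^{ivy}P(y)$ have total variation at most $2P(0)+v\int P\lesssim\sqrt T$, and their Riemann sums have errors $O(\delta\sqrt T)=O(T\delta_*)$. By Assumption~\ref{ass:A}3, the integral outside the grid is $O_p(T\delta_*)$. Hence, uniformly in $j$,
\[
\wh\call_j=\call_j+Z_j+O_p(\delta_*),\qquad Z_j=\sum_lw_l\ov\epsilon_l,\qquad w_l=-(v^2+iv)e^{ivy_l}\zeta_lP(y_l)\delta_l,
\]
and
\begin{equation}\label{eq:w}
\sum_l|w_l|\lesssim1,\qquad|w_l|\lesssim\delta_*P(y_l)/\sqrt T\lesssim\delta_*.
\end{equation}
It follows that $\sum_j|Z_j|^4=O_p(k\delta_*^2)=o_p(\delta_*)$, which gives the first assertion. The function $\Phi(w)=F(-2u^{-2}\log|w|)$ is $C^2$ with compact support on $\mathbb C=\R^2$. Taylor's formula gives the decomposition with $\epsilon^S_j=\delta_*^{-1/2}D\Phi(\call_j)Z_j$, and \eqref{eq:w} gives the bound on the cumulants.

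For the variance, let $\mathcal T=S-s$. The variable $\{e^X-1-\si_s(W_S-W_s)\}/\sqrt{\mathcal T}$ tends to $0$ in probability and is bounded in $L^2$, so it tends to $0$ in $L^1$. Thus $P(y\sqrt{\mathcal T})/\sqrt{\mathcal T}\to\Psi(y)$ in probability, and the convergence is uniform in $y$ by monotonicity. By Step 1 of the proof of Theorem~\ref{thm:bias}, $\call_j\to e^{-u^2\si_t^2/2}$. So $D\Phi(\call_j)$ tends to the map $w\mapsto-2u^{-2}F'(\si_t^2)e^{u^2\si_t^2/2}\,\Re w$.

The conditional variance is $\delta_*^{-1}\sum_l(D\Phi(\call_j)w_l)^2$. By Assumption~\ref{ass:A}2, the terms with $|y_l|\le M\sqrt{\mathcal T}$ form a Riemann sum in the variable $y_l/\sqrt{\mathcal T}$, which tends to \eqref{eq:nustar} with the integral restricted to $[-M,M]$. By \eqref{eq:w}, the other terms contribute at most a multiple of $\Psi(M)+o_p(1)$. Let $M\to\infty$.
\end{proof}

\begin{thebibliography}{99}

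\bibitem[A\"{\i}t-Sahalia et~al.(2017)]{AFLWY17}
Y.~A\"{\i}t-Sahalia, J.~Fan, R.~J.~A. Laeven, C.~D. Wang, and X.~Yang. Estimation of the continuous and discontinuous leverage effects. \emph{Journal of the American Statistical Association}, 112:1744--1758, 2017.

\bibitem[Al\`os(2012)]{A12}
E.~Al\`os. A decomposition formula for option prices in the Heston model and applications to option pricing approximation. \emph{Finance and Stochastics}, 16:403--422, 2012.

\bibitem[Bakshi and Madan(2000)]{BM00}
G.~Bakshi and D.~Madan. Spanning and derivative-security valuation. \emph{Journal of Financial Economics}, 55:205--238, 2000.

\bibitem[Carr and Madan(2001)]{CM01}
P.~Carr and D.~Madan. Optimal positioning in derivative securities. \emph{Quantitative Finance}, 1:19--37, 2001.

\bibitem[Chong and Todorov(2023)]{CT23}
C.~H. Chong and V.~Todorov. Asymptotic expansions for high-frequency option data. arXiv:2304.12450, 2023.

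\bibitem[Chong and Todorov(2024)]{CT24}
C.~H. Chong and V.~Todorov. Volatility of volatility and leverage effect from options. \emph{Journal of Econometrics}, article 105669, 2024. We refer to the text of arXiv:2305.04137.

\bibitem[Geiss and Ylinen(2021)]{GY21}
S.~Geiss and J.~Ylinen. Decoupling on the Wiener space, related Besov spaces, and applications to BSDEs. \emph{Memoirs of the American Mathematical Society}, 272, 2021. arXiv:1409.5322.

\bibitem[Gordin(1969)]{G69}
M.~I. Gordin. The central limit theorem for stationary processes. \emph{Doklady Akademii Nauk SSSR}, 188:739--741, 1969.

\bibitem[Hall and Heyde(1980)]{HH80}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Hansen and Lunde(2006)]{HL06}
P.~R. Hansen and A.~Lunde. Realized variance and market microstructure noise. \emph{Journal of Business \& Economic Statistics}, 24:127--161, 2006.

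\bibitem[Lenglart(1977)]{L77}
E.~Lenglart. Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B}, 13:171--179, 1977.

\bibitem[Liu(2026)]{L26}
Y.~Liu. Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542, 2026.

\bibitem[Marinelli and R\"ockner(2016)]{MR16}
C.~Marinelli and M.~R\"ockner. On the maximal inequalities of Burkholder, Davis and Gundy. \emph{Expositiones Mathematicae}, 34:1--26, 2016.

\bibitem[Todorov(2019)]{T19}
V.~Todorov. Nonparametric spot volatility from options. \emph{The Annals of Applied Probability}, 29:3590--3636, 2019.

\bibitem[Todorov(2021)]{T21}
V.~Todorov. Higher-order small time asymptotic expansion of It\^o semimartingale characteristic function with application to estimation of leverage from options. \emph{Stochastic Processes and their Applications}, 142:671--705, 2021.

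\bibitem[Todorov and Zhang(2023)]{TZ23}
V.~Todorov and Y.~Zhang. Bias reduction in spot volatility estimation from options. \emph{Journal of Econometrics}, 234:53--81, 2023.

\bibitem[Vetter(2015)]{V15}
M.~Vetter. Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli}, 21:2393--2418, 2015.

\bibitem[Wang and Mykland(2014)]{WM14}
C.~D. Wang and P.~A. Mykland. The estimation of leverage effect with high-frequency data. \emph{Journal of the American Statistical Association}, 109:197--215, 2014.

\bibitem[Zhou(1996)]{Z96}
B.~Zhou. High-frequency data and volatility in foreign-exchange rates. \emph{Journal of Business \& Economic Statistics}, 14:45--52, 1996.

\end{thebibliography}
\end{document}
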